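# A Short Proof of Barron's Risk Bound for Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bound

$$O\left(\frac{C_f^2}{n}\right)+O\left(\frac{nd}{N}\log N\right)$$

of Barron (1994) on the mean integrated squared error of a fitted sigmoidal network is proved from first principles. So is the rate $O(C_f((d/N)\log N)^{1/2})$ for a network whose size is chosen from the data. Here $n$ counts the nodes, $d$ the inputs and $N$ the observations, and $C_f\ge1$ bounds the first Fourier moment of the target. The proof compares a random network of step functions directly with a nearby network in the estimator's discrete parameter set. At any input, few nodes are close to their thresholds, and the others are barely affected either by the change from step to sigmoid or by rounding. One count therefore replaces the separate smoothing and Lipschitz arguments. It also removes two hypotheses: the sigmoid need not be Lipschitz, or even continuous, and it may approach its limits arbitrarily slowly. No concentration inequality or empirical process theory is used.

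**Keywords:** Neural nets, complexity regularization, statistical risk, random thresholds

## 1. Introduction

Theorems 3 and 4 of Barron (1994) bound the risk of a network chosen from a discrete set by least squares or penalized least squares. Their proof is spread over three papers. Barron (1993) approximates the target by step functions and replaces the steps by steep sigmoids. Barron (1990) uses Bernstein's inequality to bound the risk by an index of resolvability. The 1994 paper joins the two by a Lipschitz estimate for the effect of rounding and a volume estimate for the size of a grid. The first estimate requires a Lipschitz sigmoid, and the second gives the right order when the sigmoid approaches its limits polynomially fast.

Parts of this argument have since been shortened, and we use the shorter forms. The step representation of Barron (1992, 1993) can be written as an exact integral by the fundamental theorem of calculus, as in Telgarsky (2021). The version with a uniform threshold and a sinusoidal amplitude appears, for rectified units, in Klusowski and Barron (2018, Remark 1). Sampling from such an integral is Maurey's method (Pisier, 1981; see also Jones, 1992). Resolvability bounds can be obtained from a single exponential moment, as in Zhang (2006, Theorems 2.1 and 4.1), who credits an earlier case to Barron and Li. Lemma 2 below applies that known method to squared error.

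Other treatments use covering numbers and uniform deviation inequalities (Lee, Bartlett and Williamson, 1996; Györfi, Kohler, Krzyżak and Walk, 2002, Chapter 16; Barron, Cohen, Dahmen and DeVore, 2008). Through Vapnik–Chervonenkis theory, such methods also reach discontinuous monotone sigmoids. E, Ma and Wu (2019) use Rademacher complexity for rectified units, where the corresponding Fourier condition is a second moment. These works concern different estimators and need more machinery.

The shortest proof of Barron's theorem that we can assemble from this literature still has to pass from steps to an exact sigmoidal network, and then perturb that network by a Lipschitz argument. The contribution here is Lemma 1, which does both at once. Smoothing and rounding can seriously disturb a node only when the input is near its threshold. The fraction of such nodes is an average of independent indicators, so the variance bound already needed for sampling controls it too. Moreover, the precision required of a weight becomes relative to the steepness of the sigmoid. The steepness then cancels from the size of the grid, and the tails of the sigmoid need no analysis.

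Averaging over the threshold already underlies Barron's (1993) comparison of a sigmoid with a step, and a uniform offset is the familiar dither of quantization theory (Gray and Stockham, 1993). We have not seen it used to remove the rounding lemma from this risk bound. None of the results cited above is assumed in the proofs.

## 2. Technical Summary

We keep the setting of Barron (1994) and refer to its displays as (B1), (B2), and so on. The observations $(X_i,Y_i)$, $i=1,\dots,N$, with $N\ge2$, are independent copies of $(X,Y)$. The input $X$ has an arbitrary law $\mu$ on a set $B\subset[-1,1]^d$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. Both $Y$ and the target $f(x)=E(Y\mid X=x)$ lie in a known interval $I_0=[i_1,i_2]$ of length at most $b$. For some complex measure $\tilde F$ with magnitude $F=|\tilde F|$, assume that

$$f(x)=\int e^{i\omega^Tx}\tilde F(d\omega)\quad(x\in B),\qquad C_f=\int|\omega|_1F(d\omega)<\infty. \tag{1}$$

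A sigmoid is a bounded measurable function $\phi$ with limits $\pm1$ at $\pm\infty$. Put $v=\sup|\phi|\ge1$. The networks are

$$f_n(x,\theta)=c_0+\sum_{k=1}^nc_k\,\phi(a_k^Tx+b_k), \tag{2}$$

and $\bar f_n$ denotes $f_n$ clipped to $I_0$. Clipping cannot increase the distance to $f$.

Fix a scale $\tau_n\ge1$ such that

$$|\phi(\tau_nz)-\operatorname{sgn}z|\le n^{-1/2}\quad\text{whenever }|z|\ge n^{-1/2}. \tag{3}$$

Every sufficiently large $\tau_n$ qualifies, and so does Barron's choice. Indeed, he takes $\tau_n\ge1$ and requires in (B5) that the infimum over $0<\rho\le1/2$ of $2\rho+\sup_{|z|\ge\rho}|\phi(\tau_nz)-\operatorname{sgn}z|$ be at most $n^{-1/2}$. Any $\rho$ that nearly attains this infimum is below $n^{-1/2}$, which gives (3).

Let $\Theta_{n,\tau_n,C}$ be the set of $\theta$ with $|a_k|_1\le\tau_n$, $|b_k|\le\tau_n$, $\sum_{k=1}^n|c_k|\le C$ and $c_0\in[i_1-C,i_2+C]$. A set of parameter vectors is an *$\varepsilon$-cover* of $\Theta_{n,\tau_n,C}$ if, for each such $\theta$, it contains a $\theta^*$ with

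$$|a_k-a_k^*|_1\le\tau_n\varepsilon,\qquad|b_k-b_k^*|\le\tau_n\varepsilon,\qquad\sum_{k=1}^n|c_k-c_k^*|\le C\varepsilon,\qquad|c_0-c_0^*|\le C\varepsilon. \tag{4}$$

Condition (B19) has $\varepsilon$ in place of $\tau_n\varepsilon$, so it implies (4).

**Lemma 1** *If $C\ge C_f$, every $\varepsilon$-cover of $\Theta_{n,\tau_n,C}$ contains a $\theta^*$ with*

$$\|f-f_n(\cdot,\theta^*)\|\le6v\left(\frac{C_f}{\sqrt n}+C\varepsilon\right). \tag{5}$$

To define the estimators, take countable parameter sets $\Theta_n$ and complexities $L_n(\theta)$ and $L(n)$, all of which may depend on $N$, with

$$\sum_{\theta\in\Theta_n}e^{-L_n(\theta)}\le1,\qquad\sum_{n\ge1}e^{-L(n)}\le1,\qquad L(n)\le O(n). \tag{6}$$

The estimator $\hat f_{n,N}$ is the function $\bar f_n(\cdot,\theta)$ for a $\theta\in\Theta_n$ that minimizes

$$\sum_{i=1}^N\bigl(Y_i-\bar f_n(X_i,\theta)\bigr)^2+\lambda L_n(\theta).$$

The estimator $\hat f_N$ adds $\lambda L(n)$ to this criterion and minimizes over $n$ as well. These are the estimators (B11)–(B14). The minima exist because (6) leaves only finitely many candidates below any given complexity. Ties are broken by any measurable rule.

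**Lemma 2** *Let $g_j:B\to I_0$ be countably many measurable functions, let $\sum_je^{-\ell_j}\le1$, and let $\lambda>3b^2/2$. If $J$ minimizes $\sum_i(Y_i-g_j(X_i))^2+\lambda\ell_j$ over $j$, then for every $j$,*

$$E\|f-g_J\|^2\le\gamma\left(\|f-g_j\|^2+\frac{\lambda\ell_j}{N}\right),\qquad\gamma=\frac{2\lambda}{2\lambda-3b^2}. \tag{7}$$

This range of $\lambda$ contains Barron's range $\lambda>5b^2/3$. Both lemmas are proved in Section 3.

### CONDITIONS ON THE PENALTY

Write $\Delta=(d/N)\log N$. For $C\ge1$, say that $\Theta_n$ *reaches level $C$* if it contains an $\varepsilon$-cover of $\Theta_{n,\tau_n,C}$ on which

$$L_n(\theta)\le O(C^2)+O\bigl(nd\log(CndN)\bigr), \tag{8}$$

with a precision that satisfies either

$$\varepsilon\le O(n^{-1/2}) \tag{9}$$

or

$$C\varepsilon\le O\bigl((n\Delta)^{1/2}\bigr). \tag{10}$$

These are (B38), (B24) and (B25). The constants in our conclusions depend only on $v$, $b$, $\lambda$ and the constants in (6) and (8)–(10).

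The conditions can be met for every sigmoid without knowledge of $C_f$. For an integer $C\ge1$, put $M=CndN$. Let $G_C$ consist of the points of $\Theta_{n,\tau_n,C}$ for which the $b_k$ and the coordinates of the $a_k$ are multiples of $\tau_n/M$, while $c_0-i_1,c_1,\dots,c_n$ are multiples of $C/M$. Rounding these numbers toward zero shows that $G_C$ is a cover with $\varepsilon=nd/M=1/(CN)$, so (10) holds. Each of the $n(d+2)+1$ coordinates takes at most $(b+3)M$ values, whatever the size of $\tau_n$. Hence

$$\Theta_n=\bigcup_{C\ge1}G_C,\qquad L_n(\theta)=\min\{C+\log\#G_C:\theta\in G_C\},\qquad L(n)=n$$

satisfy (6), and $\Theta_n$ reaches every integer level.

### ACCURACY OF THE ESTIMATORS

**Theorem** *Let $\phi$ be any sigmoid, let $\lambda>3b^2/2$, and let $C\ge\max(1,C_f)$. If $\Theta_n$ reaches level $C$, then*

$$E\|f-\hat f_{n,N}\|^2\le O\left(\frac{C^2}{n}\right)+O\left(\frac{nd}{N}\log N\right). \tag{11}$$

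*If $\Theta_n$ reaches level $C$ for every $n$, then*

$$E\|f-\hat f_N\|^2\le O\left(C\left(\frac dN\log N\right)^{1/2}\right). \tag{12}$$

*When $C_f<1=C$ and the precisions satisfy (10), these bounds improve to $O(C_f^2/n+n\Delta)$ and $O(C_f\Delta^{1/2}+\Delta)$, respectively.*

Barron's Theorem 4 assumes that every level $C\ge1$ is reached, and it follows on taking $C=\max(1,C_f)$. The closing Remark shows that its printed form needs this qualification at small $C_f$. His Theorem 3 concerns plain least squares over a finite cover of log-cardinality $O(nd\log(CndN))$. It is (11) with the constant penalty $L_n=\log\#\Theta_n$.

To prove the theorem, let $\hat f$ be either estimator. Apply Lemma 2 to the clipped networks, indexed by $\theta$ or by $(n,\theta)$, and compare with the $\theta^*$ supplied by Lemma 1. This gives

$$E\|f-\hat f\|^2\le\gamma\left[36v^2\left(\frac{C_f}{\sqrt n}+C\varepsilon\right)^2+\lambda\frac{L_n(\theta^*)+L(n)}{N}\right], \tag{13}$$

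where $n$ is arbitrary in the case of $\hat f_N$. Put $D=C$, or $D=C_f$ for the last assertion, so that $C=\max(1,D)$ in both cases. We claim that

$$E\|f-\hat f\|^2\le O(D^2/n+n\Delta). \tag{14}$$

The first term of (13) has this order by (9) or (10). Since the risk never exceeds $b^2$, we may assume that $D^2/n+n\Delta<1/2$. Then $C^2\le n$ and $nd\le N$, so $CndN\le N^3$. By (6) and (8), the second term of (13) is therefore $O(n\Delta)$. This proves (14), and with it the assertions about $\hat f_{n,N}$.

For $\hat f_N$, take $n=\lfloor D\Delta^{-1/2}\rfloor+1$ in (14) to get $O(D\Delta^{1/2}+\Delta)$. With $D=C\ge1$ this gives (12) if $\Delta\le1$. If $\Delta>1$, then (12) follows from the bound $b^2$. ∎

## 3. Proofs of Lemmas

**Proof of Lemma 1.** We first write $f$ as the mean of a random step function. Suppose that $C_f>0$, and let $\tilde F(d\omega)=e^{i\beta(\omega)}F(d\omega)$. Draw $\omega$ from the probability measure $|\omega|_1F(d\omega)/C_f$, and independently draw $T$ uniformly from $[-1,1]$. Put

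$$U=\omega/|\omega|_1,\qquad S=-\sin\bigl(|\omega|_1T+\beta(\omega)\bigr).$$

As a function of $t$, the quantity $\frac12(\operatorname{sgn}(z-t)-\operatorname{sgn}(-t))$ is the signed indicator of the interval from $0$ to $z$. Since $|U^Tx|\le1$ on $B$,

$$E\bigl[S\bigl(\operatorname{sgn}(U^Tx-T)-\operatorname{sgn}(-T)\bigr)\bigm|\omega\bigr]=-\int_0^{U^Tx}\sin(|\omega|_1t+\beta)\,dt=\frac{\cos(\omega^Tx+\beta)-\cos\beta}{|\omega|_1}.$$

Averaging over $\omega$ and using the real part of (1), we obtain a constant $c_0$ such that

$$f(x)=c_0+C_f\,E\bigl[S\operatorname{sgn}(U^Tx-T)\bigr]\qquad(x\in B). \tag{15}$$

If $C_f=0$, then $f$ is constant and (15) holds with $S=0$ and $U=0$. In either case, evaluating (15) at any point of $B$ shows that $c_0$ is within $C_f$ of $I_0$.

Now take $n$ independent copies $(S_k,U_k,T_k)$, and set

$$a_k=\tau_nU_k,\qquad b_k=-\tau_nT_k,\qquad c_k=C_fS_k/n.$$

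Together with $c_0$, these form a point of $\Theta_{n,\tau_n,C}$. Let $\theta^*$ be any point of the cover that satisfies (4).

Fix $x\in B$, and write $Z_k=U_k^Tx-T_k$ and $r=n^{-1/2}+2\varepsilon$. By (4), the number $(a_k^{*T}x+b_k^*)/\tau_n$ is within $2\varepsilon$ of $Z_k$. If $|Z_k|\ge r$, it therefore has the sign of $Z_k$ and magnitude at least $n^{-1/2}$, so (3) applies. Hence, for every $k$,

$$\bigl|\phi(a_k^{*T}x+b_k^*)-\operatorname{sgn}Z_k\bigr|\le n^{-1/2}+2v\,\mathbf 1\{|Z_k|<r\}. \tag{16}$$

Consider the step network and the fraction of nodes near their thresholds,

$$s(x)=c_0+\frac{C_f}{n}\sum_{k=1}^nS_k\operatorname{sgn}Z_k,\qquad q(x)=\frac1n\sum_{k=1}^n\mathbf 1\{|Z_k|<r\}.$$

Replacing $c_0^*,\dots,c_n^*$ by $c_0,\dots,c_n$ changes $f_n(x,\theta^*)$ by at most $2vC\varepsilon$. Since $|c_k|\le C_f/n$ for $k\ge1$, summing (16) gives

$$|f(x)-f_n(x,\theta^*)|\le|f(x)-s(x)|+\frac{C_f}{\sqrt n}+2vC_f\,q(x)+2vC\varepsilon. \tag{17}$$

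Call the right side $H(x)$. It does not depend on which $\theta^*$ was chosen.

An average of $n$ independent variables bounded by one in magnitude has standard deviation at most $n^{-1/2}$. By (15), $Es(x)=f(x)$. Also $Eq(x)\le r$, because $T_k$ has density $1/2$ and is independent of $U_k$. The triangle inequality for root mean squares now yields

$$\bigl(EH(x)^2\bigr)^{1/2}\le\frac{2C_f}{\sqrt n}+2vC_f\left(r+\frac1{\sqrt n}\right)+2vC\varepsilon\le6v\left(\frac{C_f}{\sqrt n}+C\varepsilon\right).$$

Square this and integrate with respect to $\mu$. By Fubini's theorem, some draw has $\|H\|$ no larger than the right side. By (17), its $\theta^*$ satisfies (5). ∎

**Proof of Lemma 2.** Fix $j$, put $h=g_j-f$, and let

$$V=(Y-g_j(X))^2-(Y-f(X))^2=h(X)^2-2h(X)(Y-f(X)).$$

Then $|V|\le b^2<\lambda$ and $EV=\|h\|^2$. Since $|h|\le b$ and $\operatorname{Var}(Y\mid X)\le b^2/4$,

$$EV^2=E\bigl[h(X)^4+4h(X)^2\operatorname{Var}(Y\mid X)\bigr]\le2b^2\|h\|^2.$$

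For $|u|\le1$ the exponential series gives $e^{-u}\le1-u+\frac34u^2$, because $e-2<\frac34$. Therefore

$$Ee^{-V/\lambda}\le1-\frac{\|h\|^2}{\lambda}\left(1-\frac{3b^2}{2\lambda}\right)\le\exp\left(-\frac{\|h\|^2}{\gamma\lambda}\right). \tag{18}$$

Let $Q_j$ be $\lambda\ell_j$ plus the sum of the values of $V$ at the $N$ observations. The index $J$ minimizes $Q_j$, and $EQ_j=N\|f-g_j\|^2+\lambda\ell_j$. Put

$$W_j=\frac{N\|f-g_j\|^2}{\gamma\lambda}-\frac{Q_j}{\lambda}.$$

By (18) and independence, $Ee^{W_j}\le e^{-\ell_j}$ for every $j$. Since $Q_J\le Q_j$,

$$1+\frac{N\|f-g_J\|^2}{\gamma\lambda}-\frac{Q_j}{\lambda}\le1+W_J\le e^{W_J}\le\sum_me^{W_m}.$$

The last sum has expectation at most one, so taking expectations gives (7). ∎

## Remark

Barron's displays (B39) and (B40) are printed with $C_f$, although his hypotheses concern only levels $C\ge1$. They cannot hold uniformly down to $C_f=0$, so the qualification in our theorem is not a loss caused by the proof.

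For (B40), take Bernoulli responses with constant mean $1/3$ or $2/3$. Both targets have $C_f=0$. The two laws of the data have the same null sets, so no estimator has zero risk under both.

For (B39) with the coarse precision (9), take $n=d=1$, $B=\{0\}$, $I_0=[0,1]$ and $Y\equiv1/2$. Let $\phi$ be the ramp of slope one, with $\tau_1=2$, and let $\Theta_1=\mathbf Z^4$, $L_1(\theta)=|\theta|_1+4$ and $\varepsilon=1$. The summability condition holds, and rounding toward zero gives (B19) and (B38) at every level $C\ge1$. But every candidate takes an integer value at $0$. The risk is thus $1/4$ for all $N$, although $C_f=0$. With the finer precision (10), our theorem gives (B39) exactly as printed for all $C_f\ge0$, and (B40) for all $C_f\ge\Delta^{1/2}$.
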